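# Nesterov's Acceleration Is Optimal in Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Newton methods use a compressed description of the Hessian to reduce the number of iterations. We ask whether this, or any other idea, can reduce the total communication when the data are split between two machines. We prove that minimizing a sum of two smooth convex functions in dimension $d$, with condition number $\kappa$ and accuracy $\epsilon\le1/\kappa$, takes $\Theta(d\sqrt\kappa\log(1/\epsilon))$ bits whenever $d\ge\kappa\log^2(d/\epsilon)$. The lower bound holds for every randomized protocol, with any number of rounds and messages of any length. It already holds for least squares with slightly more samples than features. Earlier bounds for unrestricted protocols did not grow with $\kappa$. We also obtain an $\Omega(d^{3/2})$ bound for polynomially conditioned least squares, and nearly tight bounds $\Omega(d/\sqrt\epsilon)$ and $\Omega(d/\epsilon)$ for smooth and for Lipschitz convex functions.

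**Keywords:** Nesterov's Acceleration, Approximate Newton, Communication Complexity

## 1. Introduction

When a training set is stored on two machines, empirical risk minimization takes the form

$$\min_{x\in\mathbb R^d}F(x)\triangleq f_1(x)+f_2(x),\tag{1}$$

where machine $i$ knows only $f_i$. Accelerated gradient descent solves a problem of condition number $\kappa$ by exchanging $O(\sqrt\kappa\log(1/\epsilon))$ vectors. Newton's method solves a quadratic problem in one step, but exchanges $d^2$ numbers.

Approximate Newton methods lie between these two. Ye, Luo and Zhang (2020) showed that an approximate Hessian $H$ with

$$(1-\eta)H\preceq\nabla^2F\preceq H\tag{2}$$

can be combined with momentum to give local convergence in $O(\log(1/\epsilon)/\sqrt{1-\eta})$ iterations. They were motivated by problems whose sample size $n$ is close to $d$, where a good $H$ is expensive. Their work raises a basic question. In this regime, can curvature information always be made to save more than it costs?

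Counting bits makes the question precise, because gradients, sampled rows and Hessian sketches are then charged in the same unit. This is the model of Tsitsiklis and Luo (1987). To our knowledge, all earlier lower bounds for unrestricted protocols at inverse-polynomial accuracy are $d$ times logarithmic factors. They leave open that a protocol with many short messages avoids any polynomial dependence on $\kappa$.

We rule this out. Our contributions are as follows.

- We show that problem (1) has communication complexity $\Theta(d\sqrt\kappa\log(1/\epsilon))$ in high dimension (Theorem 7). The hard instances are least squares problems with $n=d+O(d/\sqrt\kappa)$.
- We deduce that least squares with polynomial condition number and inverse-polynomial accuracy needs $\Omega(d^{3/2})$ bits (Corollary 8), although a solution can be written and verified with $O(d\log d)$ bits.
- We determine the complexity for smooth convex and for Lipschitz convex functions, up to a factor $\log(1/\epsilon)$ (Theorem 10).
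- All these lower bounds come from one theorem about finding a common direction of two random subspaces (Theorem 2).

**Organization.** Section 2 gives the model and the main analytic tool. Section 3 treats the subspace problem, and Section 4 applies it to optimization. Section 5 states what remains open. The proofs are in the appendices.

### 1.1. Related Work

Tsitsiklis and Luo (1987) proved a lower bound of $\Omega(d\log(1/\epsilon))$ bits and, for general convex functions, an upper bound of $d^2$ times logarithmic factors. Korhonen and Alistarh (2021) and Ghadiri et al. (2024) proved lower bounds for many machines, which remain nearly linear in $d$ per machine. Vempala et al. (2020) proved a quadratic bound for solving linear systems exactly, where the answer itself has quadratic length.

Arjevani and Shamir (2015) showed that $\Omega(\sqrt\kappa\log(1/\epsilon))$ rounds are necessary under a span-type assumption. Without it, they proved an $\Omega(d^2)$ bound for one round, and asked for assumption-free bounds for many rounds. Dagan et al. (2019) proved a quadratic one-pass memory bound through the problem of finding an approximate null vector, which is close to our subspace problem. He et al. (2023) studied the total communication of span methods with unbiased compressors. Lower bounds on matrix-vector products (Braverman et al., 2020; Dereziński et al., 2026; Shamir, 2026) do not cover protocols, since a machine may send any function of its data.

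Our proof borrows three ideas. The refinement in Algorithm 1 is modeled on the density-restoring partitions of Göös et al. (2017). Klartag and Regev (2011) used spherical Radon transforms for a communication lower bound. Conditioning an invariant random matrix on adaptive queries is standard in the matrix-vector literature. Our upper bound is a variant of the accelerated compressed method of Li et al. (2020), with the quantizer of Alistarh et al. (2017), and is included for completeness.

## 2. Notation and Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms. For a subspace $A$, let $P_A$ be the orthogonal projection onto $A$, let $P_A^\perp=I-P_A$, and let $R_A=2P_A-I$ be the reflection in $A$. Logarithms are natural. The letter $K$ denotes an absolute constant that may change from line to line. For $\delta\le1$, the unit sphere has a $\delta$-net of at most $(3/\delta)^d$ points.

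### 2.2. Assumptions

We call the machines Alice and Bob. A deterministic protocol of cost $C$ is a binary tree of depth at most $C$. At each node a designated player sends one bit, which is an arbitrary Borel function of that player's input. The inputs reaching a node form a product set, called a *rectangle*. A randomized protocol is a distribution over deterministic ones.

A protocol solves (1) on a class if, for every instance in the class, Bob outputs $\hat x$ with $F(\hat x)-\min F\le\epsilon$ with probability at least $2/3$. We write $\mathrm{CC}(\cdot,\epsilon)$ for the least cost of such a protocol. The functions $f_i$ are always convex, and we consider three classes.

- **Class $\mathcal S_\kappa$.** Each $\nabla f_i$ is $1$-Lipschitz, $\|\nabla f_i(0)\|\le1$, and $F$ is $(1/\kappa)$-strongly convex.
- **Class $\mathcal S$.** Each $\nabla f_i$ is $1$-Lipschitz, $\|\nabla f_i(0)\|\le1$, and $F$ has a minimizer of norm at most $1$.
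- **Class $\mathcal L$.** Each $f_i$ is $1$-Lipschitz, and $F$ has a minimizer of norm at most $1$.

### 2.3. Averages over Random Subspaces

Let $1\le\ell\le d/3$ have the parity of $d$, and put $k=(d+\ell)/2$. Let $\nu$ be the uniform law on $k$-dimensional subspaces of $\mathbb R^d$, and $\nu_u$ the uniform law on those containing a unit vector $u$. Let $\sigma$ and $\sigma_A$ be the uniform laws on the unit spheres of $\mathbb R^d$ and $A$. Function norms are taken with respect to $\sigma$.

**Theorem 1 (Busemann and Straus, 1960; Grinberg, 1991; see Rubin, 2018, Eqn. (3.19))** *For every Borel function $\varphi\ge0$ on the unit sphere,*

$$\left(\int\Big(\int\varphi\,d\sigma_A\Big)^d d\nu(A)\right)^{1/d}\le\|\varphi\|_{d/k}.$$

For a set $\mathcal A$ of subspaces with $\nu(\mathcal A)>0$, define $\psi_{\mathcal A}(u)=\nu_u(\mathcal A)/\nu(\mathcal A)$. Since $d\sigma(u)\,d\nu_u(A)=d\nu(A)\,d\sigma_A(u)$, Theorem 1 and Hölder's inequality give $\int\varphi\psi_{\mathcal A}\,d\sigma\le\nu(\mathcal A)^{-1/d}\|\varphi\|_{d/k}$. By duality,

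$$\|\psi_{\mathcal A}\|_p\le\nu(\mathcal A)^{-1/d},\qquad\text{where } p=\frac d{d-k}\in(2,3]\ \text{ and }\ \frac2p+\frac\ell d=1.\tag{3}$$

## 3. Finding a Common Direction of Two Subspaces

Alice and Bob receive independent subspaces $A,B\sim\nu$. Their intersection $U=A\cap B$ has dimension $\ell$ almost surely. They must agree on a unit vector close to $U$.

**Theorem 2** *There is an absolute constant $c_0>0$ with the following property. Let $0<\epsilon\le1/2$ and $\sqrt d\log(d/\epsilon)\le\ell\le c_0d$. Suppose the transcript of a deterministic protocol determines a unit vector $\hat u$ with $\mathbb P(\mathrm{dist}(\hat u,U)\le\epsilon)\ge1/2$. Then its cost exceeds*

$$c_0\,\frac{d^2}{\ell}\log\frac1\epsilon .$$

We cut the protocol into stages of a small multiple of $d$ bits. After each stage, one player publishes the action of their reflection on the directions about which much has already been said. Algorithm 1 describes this refinement, which is used only in the analysis. For unit vectors $z,w$, it uses the set

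$$\mathcal T(z,w)=\{A:\langle w,R_Az\rangle>1/4\}.$$

**Algorithm 1** Refinement of a protocol.

```
Input: a protocol, a net of the sphere, and parameters a, N, h, L.
Each player has a public subspace Q = {0} and a private subspace V = {0}.
for i = 1, ..., N do
    Run the next ⌊ad⌋ bits of the protocol (fewer if it ends).
    The active player is Alice for odd i and Bob for even i. Below, A, Q, V
    belong to this player, and 𝒜 is the set of this player's inputs that
    are consistent with everything said so far.
    while some unit z, w ⊥ Q have ν(𝒜 ∩ T(z,w)) > exp(-3ad) ν(𝒜) do
        Choose such a pair by a fixed rule depending only on (𝒜, Q).
        Test: announce whether A ∈ T(z,w).
        if so (a hit) then
            Set V = V + span{z, R_A z}, and extend the orthonormal basis
            of V by Gram-Schmidt. Announce a nearest net point to each
            new basis vector, and add these points to Q.
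    Set Q_i = Q.
Abort as soon as one player has had h hits or L tests in total.
```

### 3.1. Theoretical Analysis

The following lemma fixes the constant $a$.

**Lemma 3** *There is an absolute constant $a\in(0,1)$ such that the following holds for large $d$. Let $R$ be a uniformly random reflection of a space of dimension at least $d/2$, with a prescribed trace satisfying $|\mathrm{tr}R|\le d/32$. If $\|z\|,\|w\|\le1$, then $\mathbb P(\langle w,Rz\rangle>1/5)\le e^{-5ad}$.*

**Definition 4** *Let $\mathcal A$ be a set of subspaces of positive measure, and let $Q$ be a subspace. The pair $(\mathcal A,Q)$ is* clean *if*

- *(C1) $\|P_QR_AP_Q^\perp\|\le\epsilon/(2d)$ for every $A\in\mathcal A$;*
- *(C2) $\nu(\mathcal A\cap\mathcal T(z,w))\le e^{-ad}\nu(\mathcal A)$ for all unit $z,w\perp Q$.*

We realize the inputs as $A=\ker X$ and $B=\ker Y$, where $X,Y$ are independent $(d-k)\times d$ standard Gaussian matrices. Let $G$ be $X$ stacked on $Y$, and set

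$$\Delta=\det(GG^T)^{1/2},\qquad J=\Delta^{-1}/\mathbb E[\Delta^{-1}].$$

The weight $J$ is rarely small, since $\mathbb E[1/J]\le d$ (Lemma 12). The next theorem is the main step. It says that if one player's pair is clean, no public subspace of small dimension is much closer to $U$ than that player's $Q$.

**Theorem 5** *Let $(\mathcal A,Q)$ be clean, and let $\mathcal B$ satisfy $\nu(\mathcal A)\nu(\mathcal B)\ge e^{-D}$. Let $Q'$ be a subspace, and suppose $\dim Q,\dim Q'\le q$. For $0<\tau<1$, let $\mathcal E$ be the event that some unit $u\in U$ satisfies*

$$\mathrm{dist}(u,Q)\ge\epsilon\quad\text{and}\quad\mathrm{dist}(u,Q')^2<(1-\tau^2)\,\mathrm{dist}(u,Q)^2.$$

*Then*

$$\mathbb E\big[J\mathbf 1_{\mathcal E}\mid(A,B)\in\mathcal A\times\mathcal B\big]\le\exp\Big(K\Big[\ell+\frac Dd+(q+1)\log\frac d\epsilon\Big]-\frac{d\tau^2}K\Big).$$

**Remark 6** *The pairs $(A,B)$ passing within $\epsilon$ of a fixed unit vector form a rectangle of measure $\epsilon^{O(d)}$. So the size of the final rectangles cannot explain the factor $d/\ell$. That factor comes from the stages. A stage is too short to destroy cleanness, however often the players alternate within it. By Theorem 5, it then shrinks the distance to $U$ by a factor of only $1-O(\ell/d)$.*

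## 4. The Bit Complexity of Convex Optimization

### 4.1. Strongly Convex Case

Fix a unit vector $b$ and consider the least squares problem

$$f_1(x)=\tfrac12\|P_A(x-b)\|^2,\qquad f_2(x)=\tfrac12\|P_Bx\|^2.\tag{4}$$

It has $n=d+\ell$ rows and condition number $O(d^2/\ell^2)$. At the optimum the two local gradients cancel, so both lie in $A\cap B$. Theorem 2 therefore applies. Algorithm 2, whose quantizer is described in Appendix C, gives the matching upper bound.

**Algorithm 2** Accelerated gradient descent with quantized differences.

```
Input: θ = 1/(2√κ), x_0 = x_1 = y_0 = 0, g_{1,0} = g_{2,0} = 0.
for t = 1, ..., T do
    y_t = x_t + (1-θ)/(1+θ) · (x_t - x_{t-1});
    Machine i sends m_i = Quantize(∇f_i(y_t) - g_{i,t-1}), for i = 1, 2;
    g_{i,t} = g_{i,t-1} + m_i;
    x_{t+1} = y_t - (g_{1,t} + g_{2,t})/4.
```

**Theorem 7** *There is an absolute constant $\kappa_0$ such that, for $\kappa\ge\kappa_0$, $0<\epsilon\le1/\kappa$ and $d\ge\kappa\log^2(d/\epsilon)$,*

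$$\mathrm{CC}(\mathcal S_\kappa,\epsilon)=\Theta\Big(d\sqrt\kappa\,\log\frac1\epsilon\Big).$$

*The lower bound holds for least squares problems with $d+O(d/\sqrt\kappa)$ rows.*

Taking $\kappa=d/(4\log^2d)$ and $\epsilon=1/d$ gives the following.

**Corollary 8** *Solving the least squares problems in $\mathcal S_d$ with at most $2d$ rows to accuracy $1/d$ requires $\Omega(d^{3/2})$ bits.*

| Bound | Restriction on the protocol | Reference |
|---|---|---|
| $\Omega(d\log(1/\epsilon))$ bits | none | Tsitsiklis and Luo (1987) |
| $\Omega(d^2)$ bits | exact output | Vempala et al. (2020) |
| $\Omega(d^2)$ bits | one round | Arjevani and Shamir (2015) |
| $\Omega(\sqrt\kappa\log(1/\epsilon))$ rounds | span assumption | Arjevani and Shamir (2015) |
| $\Theta(d\sqrt\kappa\log(1/\epsilon))$ bits | none | Theorem 7 |

Table 1: Comparison with earlier bounds for two machines.

**Remark 9** *On the hard instances, $H=2I$ satisfies (2) with $1-\eta=1/(2\kappa)$. Thus $d$ times the iteration count of accelerated approximate Newton is a lower bound on the bits used by any method. A better Hessian approximation can save iterations, but it cannot lower the total by more than a constant factor. This is a worst-case statement. It does not conflict with the gains that Ye et al. (2020) obtain for data of small stable rank.*

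### 4.2. Smooth and Lipschitz Cases

**Theorem 10** *There is an absolute constant $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$,*

$$\frac{d}{K\sqrt\epsilon}\le\mathrm{CC}(\mathcal S,\epsilon)\le\frac{Kd}{\sqrt\epsilon}\log\frac1\epsilon\qquad\text{if } d\ge\epsilon^{-1}\log^2(2d),$$

$$\frac{d}{K\epsilon}\le\mathrm{CC}(\mathcal L,\epsilon)\le\frac{Kd}{\epsilon}\log\frac1\epsilon\qquad\text{if } d\ge\epsilon^{-2}\log^2(2d).$$

## 5. Conclusion

In high dimension, Nesterov's acceleration with a constant number of bits per coordinate uses the least possible communication, up to a constant factor. Our proof does not cover condition numbers beyond about $d$, because the terms $D/d$ and $q$ in Theorem 5 then exceed $\ell$. For polynomially conditioned least squares at inverse-polynomial accuracy, the complexity therefore lies between $\Omega(d^{3/2})$ and $O(d^2\log d)$. Closing this gap remains open.

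## Appendix A. Proof of Theorem 2

**Proof of Theorem 2** We choose $c_0$ small at the end, and no constant $K$ depends on it. The hypothesis on $\ell$ then forces $d$ to be large. Put $s=c_0(d/\ell)\log(1/\epsilon)$ and suppose the cost is $C\le sd$. The hypotheses give

$$s\ge\log2,\qquad s\log(d/\epsilon)\le c_0\ell.\tag{5}$$

Run Algorithm 1 with an $\epsilon/(4d^2)$-net $\mathcal N$ and

$$N=\big\lceil sd/\lfloor ad\rfloor\big\rceil,\qquad h=\lceil(s+1)/a\rceil,\qquad L=\lfloor e^{4ad}\rfloor .$$

Then $N,h\le Ks$. The refined process is itself a finite protocol, so each of its histories is a rectangle.

*Step 1: (C1) always holds.* Since $R_A^2=I$, the private subspace $V$ is invariant under $R_A$. The matrix of announced net points is within $\sqrt d\cdot\epsilon/(4d^2)$ of an orthonormal basis of $V$ in spectral norm. Hence $\dim Q=\dim V\le2h$ and

$$\|P_Q-P_V\|=\|P_Q^\perp P_V\|\le\epsilon/(4d).\tag{6}$$

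Together with $P_VR_AP_V^\perp=0$, this gives (C1).

*Step 2: the rectangles are large, and the process does not abort.* A complete run is determined by the protocol bits, the positions of each player's hits among that player's tests, and the announced net points. By (5), the number of runs is at most

$$2^{C+1}(L+1)^{2h}(|\mathcal N|+1)^{4h}\le e^{Ksd\log(d/\epsilon)}\le e^{d\ell}.$$

So, except with probability $e^{-d\ell}$, the final rectangle has measure at least $e^{-2d\ell}$. All earlier rectangles then do too.

Each test that is not a hit multiplies the measure by at most $1-e^{-3ad}$. A run in which one player has $L$ tests therefore has measure at most $\exp(-(L-h)e^{-3ad})<e^{-2d\ell}$, and is already excluded. By Lemma 11 below, some player reaches $h$ hits with probability at most $2e^{-d}$.

*Step 3: (C2) survives one stage.* Put $Q_0=\{0\}$. The player who is inactive in stage $i$ has public subspace $Q_{i-1}$. At the start of that stage, this player satisfies (C2) with $e^{-3ad}$ in place of $e^{-ad}$. For $i=1$ this is Lemma 3. For $i>1$ it is the exit condition of the previous loop.

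The protocol bits of stage $i$ split the current rectangle into at most $e^{ad}$ rectangles. Except with probability $e^{-ad}$, the one reached has relative measure at least $e^{-2ad}$, and then so does each of its sides. The loop does not change the inactive player's side. Hence this player's pair is clean at the end of stage $i$.

At the end of stage $N$, the active player's pair is also clean. The output is then known, and we put $Q_{N+1}=\mathrm{span}(\hat u)$.

*Step 4: each stage makes little progress.* For $1\le i\le N+1$, let $\mathcal E_i$ be the event of Theorem 5 with $Q=Q_{i-1}$ and $Q'=Q_i$. Both subspaces are fixed on each rectangle at the end of stage $\min(i,N)$. Let $\mathcal G_i$ be the union of those rectangles that have measure at least $e^{-2d\ell}$ and on which the owner of $Q_{i-1}$ has a clean pair.

Apply Theorem 5, which is symmetric in the players, with $D=2d\ell$ and $q=2h$. By (5), the bracket in its bound is at most $4\ell$. So there is an absolute constant $K_1$ such that $\tau^2=K_1\ell/d\le1/2$ gives

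$$\mathbb E[J\mathbf 1_{\mathcal E_i\cap\mathcal G_i}]\le e^{-\ell}.$$

Lemma 12 and Markov's inequality give $\mathbb P(J<1/(10d))\le1/10$. Thus the process finishes and no $\mathcal E_i$ occurs, except with probability at most

$$e^{-d\ell}+2e^{-d}+Ne^{-ad}+\tfrac1{10}+10d(N+1)e^{-\ell}<\tfrac12 .$$

On such a run, let $r_i$ be the minimum of $\mathrm{dist}(u,Q_i)$ over unit $u\in U$. Then $r_0=1$, and $r_{i-1}\ge\epsilon$ implies $r_i\ge\sqrt{1-\tau^2}\,r_{i-1}$. For small $c_0$,

$$(1-\tau^2)^{(N+1)/2}\ge e^{-\tau^2(N+1)}\ge\epsilon^{Kc_0}>\epsilon .$$

By induction, $\mathrm{dist}(\hat u,U)=r_{N+1}>\epsilon$. The protocol therefore succeeds with probability less than $1/2$, a contradiction. ∎

It remains to prove Lemma 3 and to bound the number of hits.

**Proof of Lemma 3** We have $4\langle w,Rz\rangle=(w+z)^TR(w+z)-(w-z)^TR(w-z)$ and $\|w+z\|^2+\|w-z\|^2\le4$. So the event requires $|x^TRx|>1/5$ for one of two fixed unit vectors $x$. The variable $x^TRx$ is distributed as a $2$-Lipschitz function of a uniform unit vector, and its mean is at most $1/16$ in absolute value. Concentration on the sphere gives the claim. ∎

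**Lemma 11** *In the process above, each player reaches $h$ hits with probability at most $e^{-d}$.*

**Proof** Consider Alice. Fix an advice string consisting of a full transcript of the original protocol and the positions of her first $h$ hits. There are at most $2^CL^h$ such strings.

Given the advice and her announced net points, one can replay the evolution of her pair $(\mathcal A,Q)$. Hence the vectors $z_j,w_j$ of her $j$-th hit are functions of the advice and of $R_Az_1,\dots,R_Az_{j-1}$. Each advice string thus defines an adaptive sequence of queries to $R_A$, which we stop if the replay is undefined. If Alice reaches $h$ hits, then for some advice string all $h$ queries are hits.

Fix the advice and condition on the first $j-1$ exact answers. They determine $V$ and the restriction of $R_A$ to $V$. They are unchanged by rotations that fix $V$ pointwise. So the restriction of $R_A$ to $V^\perp$ is a uniform reflection, with trace at most $\ell+2h\le d/32$ in absolute value.

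Since $z_j,w_j\perp Q$, Eqn. (6) gives $\|P_Vz_j\|\,\|P_Vw_j\|\le1/20$. A hit therefore requires $\langle P_V^\perp w_j,R_AP_V^\perp z_j\rangle>1/5$. By Lemma 3, this has conditional probability at most $e^{-5ad}$. The union bound gives $2^CL^he^{-5adh}\le e^{sd-adh}\le e^{-d}$. ∎

## Appendix B. Proof of Theorem 5

For a unit vector $u\notin Q$, write $\rho(u)=\|P_Q^\perp u\|$ and $\bar u=P_Q^\perp u/\rho(u)$. Put $\Omega=\{u:\rho(u)\ge\epsilon/2\}$ and $\Gamma=36/a$.

**Proof of Theorem 5** Let $W=(Q+Q')\cap Q^\perp$, so that $\dim W\le q$. Define

$$E=\{u\in\Omega:\|P_W\bar u\|\ge\tau/2\},\qquad g=\rho^{-\ell}\mathbf 1_E .$$

We first show that $\mathcal E$ forces $\int g\,d\sigma_U$ to be large. Let $u_0$ witness $\mathcal E$, and put $\rho_0=\rho(u_0)\ge\epsilon$. Since $\mathrm{dist}(u_0,Q')^2\ge\rho_0^2-\|P_Wu_0\|^2$, some unit $z\in W$ has $\langle z,u_0\rangle\ge\tau\rho_0$.

Consider the points $x=u_0+v$ with $v\in U$, $\|v\|\le\rho_0/4$ and $\langle z,v\rangle\ge0$. They fill at least half of an $\ell$-dimensional ball of radius $\rho_0/4$, and their norms lie in $[3/4,5/4]$. Their directions therefore have $\sigma_U$-measure at least $\frac12(\rho_0/5)^\ell$. They also satisfy $\|P_Q^\perp x\|\in[3\rho_0/4,5\rho_0/4]$ and $\|P_Wx\|\ge\tau\rho_0$. So each of these directions lies in $E$ and has $\rho\le5\rho_0/3$. Hence

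$$\int g\,d\sigma_U\ge\tfrac12\,9^{-\ell}\,\mathbf 1_{\mathcal E}.$$

Lemma 12 and Hölder's inequality, with the exponents in (3), now give

$$\mathbb E[J\mathbf 1_{\mathcal E}\mid\mathcal A\times\mathcal B]\le2\cdot9^\ell\,\|\psi_{\mathcal A}\mathbf 1_E\|_p\,\|\psi_{\mathcal B}\|_p\,\|\rho^{-\ell}\mathbf 1_\Omega\|_{d/\ell}.\tag{7}$$

We bound the three norms. A $\frac12$-net of the sphere of $W$ covers $E$ by at most $6^q$ sets of the form $\{u\in\Omega:\langle z,\bar u\rangle\ge\tau/4\}$. Lemma 13 gives

$$\|\psi_{\mathcal A}\mathbf 1_E\|_p\le6^q\cdot74d\,\nu(\mathcal A)^{-1/d}e^{-d\tau^2/(192\Gamma)}.$$

The second norm is at most $\nu(\mathcal B)^{-1/d}$ by (3).

For the third, the part of the unit ball whose directions have $\rho\le t$ lies in the product of the unit ball of $Q$ and the ball of radius $t$ in $Q^\perp$. Comparing volumes gives $\sigma(\rho\le t)\le2^{d/2}t^{d-q}$ for $t\le1$. The set $\Omega$ meets at most $4/\epsilon$ dyadic shells $t/2<\rho\le t$. Each contributes at most $3^d(2/\epsilon)^q$ to $\int_\Omega\rho^{-d}d\sigma$. Thus

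$$\|\rho^{-\ell}\mathbf 1_\Omega\|_{d/\ell}\le2\cdot3^\ell(2/\epsilon)^{q+1}.$$

Substituting these bounds into (7) proves the theorem. ∎

We now prove the lemmas used above.

**Lemma 12** *We have $\mathbb E[1/J]\le d$. For sets $\mathcal A,\mathcal B$ of positive measure and Borel $g\ge0$,*

$$\mathbb E\Big[J\int g\,d\sigma_U\ \Big|\ \mathcal A\times\mathcal B\Big]=\int g\,\psi_{\mathcal A}\psi_{\mathcal B}\,d\sigma .$$

**Proof** By Gram–Schmidt, $\Delta$ is a product of independent variables $\chi_{\ell+1},\dots,\chi_d$. Since $\mathbb E\chi_i^{-1}=1/\mathbb E\chi_{i-1}$, we get

$$\mathbb E[1/J]=\mathbb E\Delta\cdot\mathbb E\Delta^{-1}=\mathbb E\chi_d/\mathbb E\chi_\ell\le d.$$

For the identity, apply the coarea formula to the two projections of the manifold $\{(u,G):\|u\|=1,\ Gu=0\}$. For fixed $u$, the map $G\mapsto Gu$ has normal Jacobian $1$. For fixed $G$, the map $u\mapsto Gu$ on the sphere has normal Jacobian $\Delta$ at each of its zeros. Hence there is a constant $c$ such that, for every Borel $\varphi\ge0$,

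$$\int\mathbb E[\varphi(u,G)\mid Gu=0]\,d\sigma(u)=c\,\mathbb E\Big[\Delta^{-1}\int\varphi(u,G)\,d\sigma_U(u)\Big].$$

Taking $\varphi=1$ shows that $c\Delta^{-1}=J$. Given $Gu=0$, the subspaces $A$ and $B$ are independent with law $\nu_u$. Now take $\varphi=g(u)\mathbf 1_{\mathcal A}(A)\mathbf 1_{\mathcal B}(B)$. ∎

The next lemma upgrades the norm bound (3) to a Gaussian tail bound. The idea is that $u\in A$ implies $\langle z,u\rangle=\langle R_Az,u\rangle$. So correlation with a fixed direction forces correlation with a direction that, by (C2), is spread out.

**Lemma 13** *If $(\mathcal A,Q)$ is clean, then for every unit $z\perp Q$ and every $t>0$,*

$$\big\|\psi_{\mathcal A}\mathbf 1_{\{u\in\Omega:\ \langle z,\bar u\rangle\ge t\}}\big\|_p\le74d\,\nu(\mathcal A)^{-1/d}e^{-dt^2/(12\Gamma)}.$$

**Proof** For $z\perp Q$ of any length, define

$$\Phi(z)=\int_\Omega e^{\langle z,\bar u\rangle}\psi_{\mathcal A}^p\,d\sigma,\qquad\Psi=\sup_{z\perp Q}\Phi(z)e^{-\Gamma\|z\|^2/d}.$$

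Since $\Phi(z)\le e^{\|z\|}\Phi(0)$, the supremum is finite and may be restricted to $\|z\|\le d$.

Fix such a $z$. Let $A\sim\nu(\cdot\mid\mathcal A)$ and $\xi_A=P_Q^\perp R_Az$. For $u\in A\cap\Omega$, the identity $\langle z,u\rangle=\langle R_Az,u\rangle$ and (C1) give

$$|\langle z,\bar u\rangle-\langle\xi_A,\bar u\rangle|=\frac{|\langle P_QR_Az,u\rangle|}{\rho(u)}\le1.\tag{8}$$

Partition $\mathcal A$ into at most $(5d)^d$ cells, on each of which $\xi_A$ ranges over a set of diameter at most $1$. Let $[A]$ denote the cell of $A$. Then $\psi_{\mathcal A}=\mathbb E\psi_{[A]}$ almost everywhere. By (3) and Jensen's inequality,

$$\big(\mathbb E\|\psi_{[A]}\|_p^p\big)^{1/p}\le\big(\mathbb E\,\nu([A])^{-1}\big)^{1/d}\le5d\,\nu(\mathcal A)^{-1/d}.\tag{9}$$

If $\psi_{[A]}(u)>0$, then some member of $[A]$ contains $u$. For $u\in\Omega$, Eqn. (8) then gives $\langle z,\bar u\rangle\le\langle\xi_A,\bar u\rangle+2$. Let $p'=p/(p-1)\le2$. Hölder's inequality in $(A,u)$ and (9) yield

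$$\Phi(z)\le e^2\,\mathbb E\int_\Omega\psi_{[A]}\,e^{\langle\xi_A,\bar u\rangle}\psi_{\mathcal A}^{p-1}\,d\sigma\le5e^2d\,\nu(\mathcal A)^{-1/d}\big(\mathbb E\Phi(p'\xi_A)\big)^{1/p'}.$$

By (C2), the vector $p'\xi_A$ satisfies the hypothesis of Lemma 14 below in the space $Q^\perp$, with $r=2\|z\|$. Hence $\mathbb E\Phi(p'\xi_A)\le2\Psi e^{\Gamma\|z\|^2/d}$. Taking the supremum over $z$ gives

$$\Psi\le10e^2d\,\nu(\mathcal A)^{-1/d}\,\Psi^{1/p'},\qquad\text{so}\qquad\Psi^{1/p}\le74d\,\nu(\mathcal A)^{-1/d}.$$

Finally, for unit $z$, Chernoff's bound shows that the integral of $\psi_{\mathcal A}^p$ over $\{u\in\Omega:\langle z,\bar u\rangle\ge t\}$ is at most $\Psi e^{-dt^2/(4\Gamma)}$. The claim follows because $p\le3$. ∎

**Lemma 14** *Let $\pi$ be a finite measure on the unit sphere of a Euclidean space. Suppose $\Phi(z)=\int e^{\langle z,y\rangle}d\pi(y)\le\Psi e^{\Gamma\|z\|^2/d}$ for all $z$. Let $\xi$ be a random vector with $\|\xi\|\le r$ and $\mathbb P(\langle w,\xi\rangle>r/4)\le e^{-ad}$ for every unit $w$. Then*

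$$\mathbb E\Phi(\xi)\le2\Psi e^{\Gamma r^2/(4d)}.$$

**Proof** Put $t=\Gamma r/(4d)$. If $t=0$ or $t\ge1$, the claim follows from $\Phi(\xi)\le e^r\Psi$. Otherwise let $j=\lceil t^{-2}\rceil$, so that $t^2/2\le1/j\le t^2$. Write $S_i=y_1+\dots+y_i$. Jensen's inequality and the hypothesis on $\xi$ give

$$(\mathbb E\Phi(\xi))^j\le\int\mathbb Ee^{\langle\xi,S_j\rangle}\,d\pi^{\otimes j}\le\int\big(e^{r\|S_j\|/4}+e^{r\|S_j\|-ad}\big)\,d\pi^{\otimes j}.\tag{10}$$

Let $Z_i=(j+\|S_i\|^2)^{1/2}$, with $Z_0=\sqrt j$. By concavity of the square root,

$$Z_{i+1}\le Z_i+\langle S_i/Z_i,\,y_{i+1}\rangle+\frac1{2\sqrt j}.$$

Integrating out $y_j,\dots,y_1$ in turn, and using $\|S_i\|\le Z_i$, we obtain for every $\beta\ge0$

$$\int e^{\beta\|S_j\|}\,d\pi^{\otimes j}\le e^{3\beta\sqrt j/2}\big(\Psi e^{\Gamma\beta^2/d}\big)^j .$$

Insert this into (10) with $\beta=r/4$ and $\beta=r$, and take $j$-th roots:

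$$\frac{\mathbb E\Phi(\xi)}\Psi\le\exp\Big(\frac{3rt}8+\frac{\Gamma r^2}{16d}\Big)+\exp\Big(\frac{3rt}2+\frac{\Gamma r^2}d-\frac{adt^2}2\Big).$$

In units of $\Gamma r^2/d$, the two exponents are $5/32$ and $11/8-a\Gamma/32=1/4$. ∎

## Appendix C. Proofs of Theorems 7 and 10

Put $\lambda=\ell/d$ and $M=P_A^\perp+P_B^\perp$, and fix a unit vector $b$. We first describe the hard instances and analyze Algorithm 2.

**Lemma 15** *If $d$ is large and $\ell\ge\sqrt d\log d$, then with probability at least $0.9$,*

$$\frac{\lambda^2}{64}P_U^\perp\preceq M\preceq\Big(2-\frac{\lambda^2}{64}\Big)I,\qquad\frac\lambda2\le\|P_Ub\|^2\le2\lambda,\qquad b^TM^+b\le\frac{160}\lambda .$$

**Proof** The singular values of an $m\times d$ standard Gaussian matrix with $m\le d$ lie in $[\sqrt d-\sqrt m-t,\sqrt d+\sqrt m+t]$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). So, with probability $1-o(1)$, we have $\|X\|,\|Y\|\le2\sqrt d$ and $\sigma_{\min}(G)\ge\ell/(4\sqrt d)$. Then

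$$M\succeq G^TG/(4d)\succeq(\lambda^2/64)P_U^\perp .$$

The nonzero eigenvalues of $M$ are $1\pm\cos\alpha_i$, where the $\alpha_i$ are the principal angles between $A^\perp$ and $B^\perp$. This symmetry gives the upper bound on $M$.

The variable $\|P_Ub\|^2$ has mean $\lambda$ and variance at most $2\lambda^2/\ell$. So the second claim holds with probability $1-o(1)$.

Rotation invariance and the mean of the inverse Wishart law give $\mathbb E\,b^T(G^TG)^+b=\frac{d-\ell}{d(\ell-1)}\le2/\ell$. By Markov's inequality, this form is at most $40/\ell$ with probability at least $0.95$. Since $M$ and $G^TG$ have the same range, $M^+\preceq4d(G^TG)^+$ on the first event. This gives the third claim. ∎

**Lemma 16** *For $\kappa\ge1$ and $0<\epsilon\le1$, Algorithm 2 solves $\mathcal S_\kappa$ with $O(T(d+\log T))$ bits, where $T=\lceil2\sqrt\kappa\log(36\kappa/\epsilon)\rceil$.*

**Proof** Let $\zeta^2=\theta\epsilon/6$. To quantize $v$, take the least integer $j\ge0$ with $\|v\|\le2^j\zeta$. Round each coordinate, independently and without bias, to an adjacent multiple of $2^j\zeta/\sqrt{12d}$. The mean squared error is at most $(\|v\|^2+\zeta^2)/12$.

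The resulting integer vector has norm $O(\sqrt d)$, so it takes $O(d)$ bits. All norms grow by at most a constant factor per iteration, so $j=O(T)$ takes $O(\log T)$ bits.

Define $g_t=g_{1,t}+g_{2,t}$, $v_t=x_{t-1}+(x_t-x_{t-1})/\theta$, and

$$V_t=F(x_t)-F(x^*)+\frac{\|v_t-x^*\|^2}{2\kappa},\qquad\Sigma_t=\sum_i\|g_{i,t}-\nabla f_i(y_t)\|^2,$$

$$D_t=F(x_t)-F(y_t)-\langle\nabla F(y_t),x_t-y_t\rangle .$$

The updates give $\theta(v_t-y_t)=y_t-x_t$ and $v_{t+1}=(1-\theta)v_t+\theta y_t-g_t/(4\theta)$. Take expectations conditional on the past. Strong convexity and smoothness give, respectively,

$$\frac{\mathbb E\|v_{t+1}-x^*\|^2}{2\kappa}\le(1-\theta)(V_t-D_t)+F(x^*)-F(y_t)+\tfrac18\mathbb E\|g_t\|^2,$$

$$\mathbb EF(x_{t+1})\le F(y_t)-\tfrac14\|\nabla F(y_t)\|^2+\tfrac1{16}\mathbb E\|g_t\|^2 .$$

Put $W_{t+1}=V_{t+1}+\frac1{16}\|g_t\|^2+\frac34\Sigma_t$. Since $\mathbb E\|g_t\|^2=\|\nabla F(y_t)\|^2+\mathbb E\Sigma_t$, adding the two inequalities yields

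$$\mathbb EW_{t+1}\le(1-\theta)(V_t-D_t)+\mathbb E\Sigma_t .$$

Split $\nabla f_i(y_t)-g_{i,t-1}$ at $\nabla f_i(x_t)$ and $\nabla f_i(y_{t-1})$. We have $\sum_i\|\nabla f_i(y_t)-\nabla f_i(x_t)\|^2\le2D_t$ and $x_t-y_{t-1}=-g_{t-1}/4$. Hence

$$\mathbb E\Sigma_t\le\tfrac12D_t+\tfrac1{32}\|g_{t-1}\|^2+\tfrac14\Sigma_{t-1}+\zeta^2 .$$

As $\theta\le1/2$, we get $\mathbb EW_{t+1}\le(1-\theta)W_t+\zeta^2$. Since $W_1\le6\kappa$, the unconditional mean of $W_{T+1}$ is at most $\epsilon/3$. Markov's inequality finishes the proof. ∎

In each lower bound below, we choose a number $\lambda_0$ and let $\ell$ be the least integer above $\lambda_0d$ with the parity of $d$. The hypotheses of the theorems then give $\lambda\le2\lambda_0$ and the conditions of Theorem 2 and Lemma 15. On the event of Lemma 15, the instance belongs to the required class. A correct protocol therefore succeeds, together with this event, with probability at least $0.6$. We fix its random coins so that this remains true.

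**Proof of Theorem 7** The upper bound is Lemma 16. For the lower bound, take $\lambda_0=8/\sqrt\kappa$ and the instance (4). Its Hessian is $2I-M\succeq I/\kappa$.

By optimality, $y^*\triangleq P_Bx^*=P_A(b-x^*)$, so $y^*\in U$. Applying $P_U$ to both expressions gives $y^*=P_Ub/2$. Thus $\|y^*\|^2\ge\lambda/8\ge\sqrt\epsilon$.

An $\epsilon$-solution $\hat x$ satisfies $\|P_B\hat x-y^*\|^2\le2\epsilon$. The direction of $P_B\hat x$ is therefore within $\sqrt2\,\epsilon^{1/4}$ of $U$. Bob announces the nearest point $\hat u$ of an $\epsilon$-net, using $O(d\log(1/\epsilon))$ bits. For large $\kappa_0$, we have $\mathrm{dist}(\hat u,U)\le\epsilon^{1/5}\le1/2$. Theorem 2 gives

$$C+Kd\log\frac1\epsilon\ge\frac{c_0}{80}\,d\sqrt\kappa\,\log\frac1\epsilon ,$$

where $C$ is the cost of the protocol. For large $\kappa_0$, the claim follows. ∎

**Proof of Theorem 10** Put $e(x)=\langle b,x\rangle-\sqrt{\lambda/2}$. For $\mathcal S$, take $\lambda_0=200\sqrt\epsilon$ and

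$$f_1=\tfrac14\big(\|P_A^\perp x\|^2+e(x)^2\big),\qquad f_2=\tfrac14\|P_B^\perp x\|^2 .$$

For $\mathcal L$, take $\lambda_0=200\epsilon$ and

$$f_1=\tfrac12\big(\|P_A^\perp x\|+|e(x)|\big),\qquad f_2=\tfrac12\|P_B^\perp x\| .$$

In both cases $F$ vanishes at $\sqrt{\lambda/2}\,P_Ub/\|P_Ub\|^2$, which has norm at most $1$. In both cases an $\epsilon$-solution satisfies $\hat x^TM\hat x+e(\hat x)^2\le(\lambda/100)^2$. Lemma 15 then gives $\mathrm{dist}(\hat x,U)\le0.08$, and

$$\sqrt{\lambda/2}-\frac\lambda{100}\le\langle b,\hat x\rangle\le\|P_Ub\|\,\|\hat x\|+\sqrt{b^TM^+b\cdot\hat x^TM\hat x}\le\sqrt{2\lambda}\,\|\hat x\|+0.127\sqrt\lambda .$$

Hence $\|\hat x\|\ge0.4$, and the direction of $\hat x$ is within $0.2$ of $U$. Bob announces the nearest point of a $0.3$-net, using $O(d)$ bits. Theorem 2 with accuracy $1/2$ gives $C+Kd\ge c_0d/(2\lambda_0)$. For small $\epsilon_0$, both lower bounds follow.

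For the upper bound on $\mathcal S$, apply Lemma 16 to the functions $\frac12(f_i+\frac\epsilon4\|x\|^2)$, with $\kappa=2/\epsilon$ and accuracy $\epsilon/4$. The output satisfies $F(\hat x)\le F(y)+\epsilon$ for every $\|y\|\le1$.

For $\mathcal L$, let $\tilde f_i$ be the Moreau envelope of $f_i$ with parameter $\epsilon/2$. Then $0\le f_i-\tilde f_i\le\epsilon/4$, and $\frac\epsilon2\tilde f_i$ has a $1$-Lipschitz gradient of norm at most $1$. Apply the preceding protocol to the functions $\frac\epsilon2\tilde f_i$ with accuracy $\epsilon^2/4$. ∎
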